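# The cost of not knowing the noise in the Frisch scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Frisch scheme, a Gaussian vector with known positive definite covariance is the sum of a signal and of noise with independent entries, and the noise variances are unknown. Ning, Georgiou, Tannenbaum and Boyd found the min-max error in estimating the signal, over all decompositions of the covariance, and showed that it bounds the spread of these decompositions from above. We ask whether it also bounds the spread from below. Equivalently, we ask how much an estimator must lose against one that is told the noise variances. We prove that this min-max regret is at least $1/16$ of the min-max error, and at least $1/4$ of it under Reiersøl's sign condition. Both constants are best possible, and both are computational thresholds. Approximating the regret within a constant factor below $4$ is NP-hard under Reiersøl's condition. For general covariances, no polynomial-time algorithm achieves a constant factor below $16$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

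## 1. Introduction

A covariance matrix does not determine how much of the variability in the data is noise. This remains so under the assumption, going back to Frisch [7], that the errors in different variables are independent. Many diagonal noise covariances are compatible with the same observations, and each calls for a different estimate of the noise-free variables.

Most of the literature selects among these by minimizing the rank of the signal covariance. Reiersøl [19] characterized the covariances for which the rank can drop by only one, and the general problem is NP-hard [22]. Ning, Georgiou, Tannenbaum and Boyd [17, §8] proposed instead to retain all decompositions, whatever their rank, and to minimize the worst-case mean-square error. They showed that the optimal value $J$ is given by a convex program. They also showed that all decompositions lie in a ball of squared radius $J$, in a norm determined by the data.

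The present paper concerns the converse: does a large $J$ force the decompositions to be far apart? The answer is not evident, since $J$ is also the worst-case error of an estimator that *knows* the noise covariance. The squared radius of the smallest ball containing all decompositions is the min-max regret $\rho$, the excess error due to not knowing it. Conceivably, $\rho$ is negligible in comparison with $J$ when the number of variables is large.

We show that $J/16\le\rho\le J$ in every dimension, and that $16$ improves to $4$ in Reiersøl's case. Neither constant can be lowered. Under the complexity assumptions stated above, neither can be lowered by replacing $J$ with another efficiently computable quantity.

Sections 2 and 3 fix the notation and the model. Section 4 states the three theorems, relates them to earlier work, and proves the bounds. Section 5 uses random frames to show that $16$ is optimal. Section 6 treats computational complexity, and Section 7 concludes.

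## 2. Notation

| Symbol | Meaning |
|---|---|
| $M'$, $\mathbf 1$, $e_i$ | transpose, all-ones vector, $i$-th unit vector |
| $M>0$ $(M\ge0)$ | positive definite (semidefinite); for vectors, inequalities are entrywise |
| $M\succ_e0$ | the off-diagonal entries are positive, possibly after sign changes of rows and corresponding columns |
| $M_\sigma$ | principal submatrix on the index set $\sigma$ |
| $\Vert M\Vert$, $\Vert M\Vert_{\rm Fr}$ | operator norm, Frobenius norm |
| $d_i$ | $i$-th diagonal entry of a diagonal matrix $D$ |
| $\mathcal E$, $\mathcal P$ | expectation, probability |

All matrices are real.

## 3. Data and basic assumptions

Let $\mathbf x=\hat{\mathbf x}+\tilde{\mathbf x}$, where $\hat{\mathbf x}$ and $\tilde{\mathbf x}$ are independent zero-mean Gaussian vectors in $\mathbb R^n$. The covariance $\Sigma>0$ of $\mathbf x$ is known exactly, and we write $S:=\Sigma^{-1}$. The covariance $D$ of the noise $\tilde{\mathbf x}$ is only known to be *admissible*, that is, to belong to
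$$\mathcal D:=\{D\mid D\text{ is diagonal},\ 0\le D\le\Sigma\}.$$
A diagonal $D\ge0$ is admissible if and only if
$$D^{1/2}SD^{1/2}\le I.\tag{3.1}$$
An admissible matrix remains admissible when entries are decreased towards zero, and it satisfies $S_{ii}d_i\le1$. Further, for admissible $D$ and any matrix $V$,
$$S\ge V'V\ \Longrightarrow\ VDV'\le I.\tag{3.2}$$
*Reiersøl's case* is $S\succ_e0$. It holds precisely when $\operatorname{rank}(\Sigma-D)\ge n-1$ for all $D\in\mathcal D$ [19].

For a measurable estimator $\phi$, let $L(\phi,D):=\mathcal E|\hat{\mathbf x}-\phi(\mathbf x)|^2$. When $D$ is known, the best estimator is $\mathbf x-DS\mathbf x$, and its error covariance is $R(D):=D-DSD\ge0$. Hence
$$L(\phi,D)=\operatorname{trace}R(D)+\mathcal E|\phi(\mathbf x)-\mathbf x+DS\mathbf x|^2.\tag{3.3}$$
On diagonal matrices we use the Euclidean norm given by
$$\|D\|_S^2:=\operatorname{trace}(DSD)=\sum_iS_{ii}d_i^2,$$
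so that $\operatorname{trace}R(D)=\operatorname{trace}D-\|D\|_S^2$. Define
$$J(\Sigma):=\max_{D\in\mathcal D}\operatorname{trace}R(D),\qquad \tau(\Sigma):=\max_{D\in\mathcal D}\operatorname{trace}D.$$
By [17, §8.1], $J$ equals the minimum of $\max_DL(\phi,D)$ over linear estimators. The number $\tau$ is the total noise variance found by minimum trace factor analysis. Both are values of semidefinite programs and, for rational $\Sigma$, can be computed to any fixed relative accuracy in polynomial time.

## 4. The min-max regret problem

The second term in (3.3) is the *regret* of $\phi$. This criterion was used by Eldar and Merhav [5] for other types of covariance uncertainty.

**Problem 1** (*The regret problem*). Given $\Sigma>0$, determine
$$\rho(\Sigma):=\inf_\phi\ \sup_{D\in\mathcal D}\ \big(L(\phi,D)-\operatorname{trace}R(D)\big).$$

We first record its geometric meaning. For a random diagonal matrix $D$, write $\operatorname{var}(D):=\mathcal E\|D-\mathcal ED\|_S^2$.

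**Proposition 1.** *Let $\Sigma>0$. Then*
$$\rho=\min_{C\ {\rm diagonal}}\ \max_{D\in\mathcal D}\|D-C\|_S^2=\max\{\operatorname{var}(D)\mid D\text{ is random with values in }\mathcal D\}.$$
*In particular, $\rho\le\max_{D\in\mathcal D}\|D\|_S^2$. Moreover, $\rho\le J\le\tau$.*

*Proof.* The estimator $\mathbf x-CS\mathbf x$ has regret $\|D-C\|_S^2$, so $\rho$ is at most the squared radius of the smallest ball containing $\mathcal D$. The law of $\mathbf x$ does not depend on $D$. Thus, averaging (3.3) over a random $D$ and minimizing for each value of $\mathbf x$ gives $\rho\ge\operatorname{var}(D)$. The center of the smallest ball is a convex combination of points of $\mathcal D$ on the boundary of the ball. This provides a random $D$ whose variance is the squared radius, and both equalities follow.

Since $R(D)\ge0$, we have $\|D\|_S^2\le\operatorname{trace}D$ on $\mathcal D$. Therefore $\operatorname{var}(D)\le\operatorname{trace}R(\mathcal ED)\le J\le\tau$. $\square$

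The bound $\rho\le J$ is that of [17, §8.1], and it can be attained. For $\Sigma=\begin{bmatrix}2&1\\1&2\end{bmatrix}$ we have $J=3/4$, which is the variance of a fair choice between $\operatorname{diag}(\frac32,0)$ and $\operatorname{diag}(0,\frac32)$. Our results concern the opposite direction.

**Theorem 2.** *For every $\Sigma>0$,*
$$\tfrac1{16}\,\tau(\Sigma)\le\rho(\Sigma)\le J(\Sigma)\le\tau(\Sigma).$$
*The supremum of $J/\rho$ over all $n$ and all $\Sigma>0$ is $16$.*

**Theorem 3.** *If $\Sigma>0$ and $\Sigma^{-1}\succ_e0$, then $\rho(\Sigma)\ge\frac14J(\Sigma)$. The supremum of $J/\rho$ over all $n$ and all such $\Sigma$ is $4$.*

An algorithm *approximates $\rho$ within $\alpha$* if, given a rational $\Sigma>0$, it returns a number between $\rho(\Sigma)$ and $\alpha\rho(\Sigma)$.

**Theorem 4.** *Let $\alpha\ge1$ be a constant.*

*(i) If $\alpha<4$, it is NP-hard to approximate $\rho$ within $\alpha$, even when $\Sigma^{-1}\succ_e0$.*

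*(ii) If $\alpha<16$, no polynomial-time algorithm approximates $\rho$ within $\alpha$ for all $\Sigma>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

To our knowledge, Problem 1 has not been studied for the Frisch scheme. General bounds for maximizing a quadratic form subject to two-sided linear matrix inequalities lose a factor logarithmic in the size; see Juditsky and Nemirovski [8, Prop. 2.1] and its precursor [16].

The closest relatives of Theorem 2 are the theorems on well-conditioned submatrices [3, 15, 20] and the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [13]. Our constant $16$ is the square of the norm bound $4$ that [13] gives for unit vectors. We need to control the probability with which each individual index is selected, and we do so by an elementary sampling procedure. The idea of keeping the expectation of a resolvent from growing comes from the randomized forms [4, 10] of the barrier method of Batson, Spielman and Srivastava [1].

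The proof of Theorem 3 adapts the exchange argument used to pave matrices with nonnegative entries [2]. Theorem 4 builds on Feige's partition systems [6]. Hardness of a different problem on sums of rank-one matrices, Weaver's discrepancy problem, was shown in [21].

### 4.1. A rounding lemma

**Lemma 5.** *Let $M>0$ be $n\times n$, and let $a_i>0$ and $b_i\ge0$. There is a random diagonal matrix $\Delta$ with entries $\delta_i\in\{a_i,-b_i\}$ such that $M-\Delta>0$ always, and*
$$\mathcal P(\delta_i=a_i)\ge\frac{b_i}{a_i+b_i}\big(1-a_i[M^{-1}]_{ii}\big),\qquad i=1,\dots,n.$$

*Proof.* Let $M_0=M$ and $M_i=M_{i-1}-\delta_ie_ie_i'$, where the $\delta_i$ are drawn in turn. Given $M_{i-1}>0$, put $y=M_{i-1}^{-1}e_i$ and $r=e_i'y$. Take $\delta_i=a_i$ with probability
$$p=\max\Big\{0,\ \frac{b_i(1-a_ir)}{a_i+b_i}\Big\},$$
and $\delta_i=-b_i$ otherwise. Every value that can occur satisfies $\delta_ir<1$. Thus $M_i>0$, and
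$$M_i^{-1}=M_{i-1}^{-1}+\frac{\delta_i}{1-\delta_ir}\,yy'.$$
If $a_ir<1$, then $1-p=a_i(1+b_ir)/(a_i+b_i)$, and the coefficient of $yy'$ has conditional mean
$$\frac{pa_i}{1-a_ir}-\frac{(1-p)b_i}{1+b_ir}=0.$$
If $a_ir\ge1$, the coefficient is nonpositive. Hence $\mathcal EM_i^{-1}\le M^{-1}$ for all $i$, and at step $i$ we have $\mathcal Er\le[M^{-1}]_{ii}$. The claim follows from $\mathcal Ep\ge b_i(1-a_i\mathcal Er)/(a_i+b_i)$. $\square$

### 4.2. Proof of the inequalities in Theorem 2

By Proposition 1, only $\rho\ge\tau/16$ remains. Let $D\in\mathcal D$, and apply Lemma 5 with
$$M=\Sigma-\tfrac12D,\qquad a_i=\frac1{4S_{ii}},\qquad b_i=\frac{d_i}2.$$
Since $M\ge\frac12\Sigma$, we have $a_i[M^{-1}]_{ii}\le\frac12$. The matrix $\tilde D=\frac12D+\Delta$ is admissible. Its $i$-th entry is either $0$ or $a_i+b_i$, the latter with probability at least
$$p_i:=\frac{b_i}{2(a_i+b_i)}.$$
By independently resetting entries to zero with suitable probabilities, we make this probability exactly $p_i$, and admissibility is preserved. The $i$-th entry then has variance $\frac{b_i}2\big(a_i+\frac{b_i}2\big)$. Therefore
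$$\rho\ge\operatorname{var}(\tilde D)=\sum_iS_{ii}\,\frac{d_i}4\Big(\frac1{4S_{ii}}+\frac{d_i}4\Big)=\frac{\operatorname{trace}D+\|D\|_S^2}{16}.$$
Now choose $D$ with $\operatorname{trace}D=\tau$. $\square$

Taking two independent copies of $\tilde D$ shows that there are always two admissible noise covariances at squared distance at least $\tau/8$. The optimality of the constant $16$ is proved in Section 5.

### 4.3. Proof of Theorem 3

Sign changes affect neither $\mathcal D$ nor the norm, so we assume that all entries of $S$ are positive. Let $D$ attain $J$, and put $x_i=S_{ii}d_i$. Then
$$J=\sum_i\frac{x_i(1-x_i)}{S_{ii}}>0.$$
Since entries of $D$ may be decreased, optimality gives $x_i\le\frac12$.

Let $\bar S_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$. By (3.1), the spectral radius of $\bar S\operatorname{diag}(x)$ lies in $(0,1]$. A corresponding nonnegative eigenvector $u$ is strictly positive, because $\bar S$ has positive entries. It satisfies
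$$\sum_{j\ne i}\bar S_{ij}x_ju_j\le(1-x_i)u_i.\tag{4.1}$$

Among all distributions on $\{0,1\}^n$ with mean $x$, choose one that minimizes $\mathcal E\sum_{i<j}\bar S_{ij}u_iu_j\xi_i\xi_j$. Write $h_i(\xi)=\sum_{j\ne i}\bar S_{ij}u_j\xi_j$.

Suppose that $\xi$ and $\zeta$ have positive probability, with $\xi_i=1$ and $\zeta_i=0$. Move a small mass $\epsilon$ from each of them to the vector obtained by flipping its $i$-th entry. This preserves the mean and changes the objective by $\epsilon u_i(h_i(\zeta)-h_i(\xi))$. Hence $h_i(\xi)\le h_i(\zeta)$. Averaging over such $\zeta$ and using (4.1), we obtain
$$h_i(\xi)\le\frac{\mathcal Eh_i}{1-x_i}\le u_i.$$

Thus $\bar S_\sigma u_\sigma\le2u_\sigma$ on the support $\sigma$ of $\xi$. Since the entries are positive, $\bar S_\sigma\le2I$. By (3.1), the random diagonal matrix with entries $\xi_i/(2S_{ii})$ is admissible. Its variance is $J/4$, which proves the bound.

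For optimality, we use an inequality valid for every $\Sigma>0$ and $D\in\mathcal D$. Let $f_i=d_i^2$. Applying (3.1) to the vector with entries $d_i^{3/2}$ gives
$$f'(S-I)f\le\sum_i(d_i^3-d_i^4)\le\frac14\sum_if_i.\tag{4.2}$$
Take $S=I+\frac1k\mathbf 1\mathbf 1'$. Then (4.2) gives $\sum_id_i^2\le k/4$, so $\rho\le(k+1)/4$. On the other hand, $D=(1+n/k)^{-1}I$ is admissible, and $\operatorname{trace}R(D)\to k$ as $n\to\infty$. Letting $k\to\infty$ completes the proof. $\square$

## 5. Random frames and the constant 16

The next lemma serves both Theorem 2 and Theorem 4. Its proof uses the resolvent computation behind the Marchenko–Pastur law [12], made uniform over all choices of weights.

Let $F_1,\dots,F_N$ be subsets of $\{1,\dots,q\}$, each of size $m$, with $q\le Nm$. By *random bases* for these sets we mean independent matrices $V_\ell\in\mathbb R^{q\times m}$ such that the rows of $V_\ell$ indexed by $F_\ell$ form a Haar-distributed orthogonal matrix, and the other rows are zero.

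**Lemma 6.** *For every $\eta\in(0,1)$ there are $\epsilon\in(0,\frac12)$ and an integer $m_0$ such that, if $m\ge m_0N^6$, random bases have the following property with probability at least $0.99$. Whenever $X_1,\dots,X_N\ge0$ are diagonal, each with at most $\epsilon m$ nonzero entries,*
$$A:=\sum_\ell V_\ell X_\ell V_\ell'\le I\quad\Longrightarrow\quad\sum_\ell\operatorname{trace}X_\ell^2\le\Big(\frac1{16}+\eta\Big)q.$$

*Proof.* Fix $\kappa\in(0,1)$ and put $z=1+\kappa$. Below, $C$ and $c$ denote positive constants that depend only on $\kappa$.

*Discretization.* If $A\le I$, the entries of the $X_\ell$ are at most $1$ and their sum is at most $q$. Rounding them down to multiples of $\kappa$ preserves the hypotheses and reduces the sum of squares by at most $2\kappa q$. Assume that this has been done. The numbers $s_\ell$ of nonzero entries then satisfy $\sum_\ell s_\ell\le q/\kappa$.

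Let $G=(zI-A)^{-1}$. Its diagonal entries $g_j$ lie in $[1/z,1/\kappa]$. Choose a diagonal $\Omega$ whose entries are integer powers of $z$ with
$$g_j^{-2}\le\Omega_{jj}\le zg_j^{-2}.$$
All tuples $(X_1,\dots,X_N,\Omega)$ that can arise belong to a nonrandom family of at most $e^{CNm}$ tuples, in each of which $s_\ell\le\epsilon m$ and $\|\Omega\|\le8$.

*Concentration.* Fix a tuple in this family and an index $\ell$ with $s:=s_\ell\ge1$. Write $V_\ell X_\ell V_\ell'=QYQ'$, where $Q$ consists of $s$ columns of $V_\ell$ and $Y>0$ is diagonal. Put
$$G_\ell=(zI-A+QYQ')^{-1}\quad\text{if }A-QYQ'\le I,$$
and $G_\ell=0$ otherwise. For a matrix $B$, let $\langle B\rangle$ be the average of $B_{jj}$ over $j\in F_\ell$.

Let $B$ be $G_\ell$ or $\Omega G_\ell$. Then $B$ is independent of $V_\ell$ and $\|B\|\le C$. Condition on $B$. By the second and fourth moments of the uniform distribution on a sphere, each entry of $Q'BQ-\langle B\rangle I$ has second moment at most $2\|B\|^2/m$. The Frobenius norm of this matrix therefore has mean at most $Cs/\sqrt m$. It is also a $2\|B\|$-Lipschitz function of $Q$ in the Frobenius metric.

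A $1$-Lipschitz function of a Haar matrix in $SO(m)$ exceeds its mean by $t$ with probability at most $e^{-c(m-2)t^2}$ [14, Thm. 5.17]. This applies here, since $s<m$ columns have the same law under $O(m)$ and $SO(m)$. Hence
$$\|Q'BQ-\langle B\rangle I\|_{\rm Fr}\le\frac{Cs}{\sqrt m}+m^{1/3}\tag{5.1}$$
except with probability $e^{-cm^{5/3}}$. For large $m_0$ we have $2Ne^{CNm-cm^{5/3}}\le0.01$. We may thus assume that (5.1) holds for all tuples, all $\ell$, and both choices of $B$.

*The estimate.* Suppose now that $A\le I$, with $\Omega$ chosen as above. Let $\Gamma=Q'G_\ell Q$. Since $G_\ell^{-1}-QYQ'=zI-A>0$, the matrix $P=Y^{1/2}\Gamma Y^{1/2}$ satisfies $0\le P<I$. Set
$$T=(Y^{-1}-\Gamma)^{-1}=Y^{1/2}(I-P)^{-1}Y^{1/2}.$$
The matrix inversion lemma and the inequality $(I-P)^{-1}\ge4P$ give
$$GQY=G_\ell QT,\qquad T=Y+YQ'GQY,\qquad T\ge4Y\Gamma Y.$$
In particular $\|T\|_{\rm Fr}\le C\sqrt s$. Applying (5.1) first with $B=\Omega G_\ell$ and then with $B=G_\ell$, we find
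$$\begin{aligned}\operatorname{trace}(\Omega GQYQ')&=\operatorname{trace}(Q'\Omega G_\ell Q\,T)\\&\ge\langle\Omega G_\ell\rangle\operatorname{trace}T-C(s\sqrt\epsilon+m^{5/6})\\&\ge4\langle\Omega G_\ell\rangle\langle G_\ell\rangle\operatorname{trace}Y^2-C(s\sqrt\epsilon+m^{5/6}).\end{aligned}$$

By the Cauchy–Schwarz inequality, $\langle\Omega G\rangle\langle G\rangle\ge1$. The matrix $G-G_\ell\ge0$ has rank at most $s$ and norm at most $1/\kappa$, so its trace is at most $\epsilon m/\kappa$. Consequently $\langle\Omega G_\ell\rangle\langle G_\ell\rangle\ge1-C\epsilon$. We sum over $\ell$, using $\operatorname{trace}Y^2\le s$ and $Nm^{5/6}\le m_0^{-1/6}q$, to obtain
$$4\sum_\ell\operatorname{trace}X_\ell^2\le\operatorname{trace}(\Omega GA)+C\big(\sqrt\epsilon+m_0^{-1/6}\big)q.$$
Finally, $GA=zG-I\ge0$, and so
$$\operatorname{trace}(\Omega GA)\le z\sum_{j=1}^q\frac{zg_j-1}{g_j^2}\le\frac{z^3q}4.$$
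The lemma follows by choosing first $\kappa$ small, then $\epsilon$ small and $m_0$ large. $\square$

### 5.1. Proof of optimality in Theorem 2

Fix $\eta$. Take $q=m=m_0N^6$ and $F_\ell=\{1,\dots,m\}$ for all $\ell$. Let $V$ consist of the first $\lfloor\epsilon m\rfloor$ columns of each $V_\ell$, so that it has $n=N\lfloor\epsilon m\rfloor$ columns. Let $S=V'V+\eta I$. By (3.2), Lemma 6 and Proposition 1, with probability at least $0.99$,
$$\rho\le(1+\eta)\Big(\frac1{16}+\eta\Big)m.$$

The matrix $VV'$ is a sum of $N$ independent orthogonal projections and has mean $\mu I$, where $\mu=n/m$. The matrix Chernoff inequality [23, Thm. 1.1] gives $\|VV'\|\le(1+\eta)\mu$ except with probability $me^{-\eta^2\mu/3}$, which tends to zero as $N\to\infty$. In that event $I/\lambda$ is admissible for $\lambda=(1+\eta)\mu+\eta$. Hence
$$J\ge\frac n\lambda\Big(1-\frac{1+\eta}\lambda\Big)=\frac{(1-o(1))\,m}{1+\eta}.$$
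Letting $N\to\infty$ and then $\eta\to0$ shows that $J/\rho$ comes arbitrarily close to $16$. $\square$

## 6. Limits on computation

### 6.1. A set system

An instance of *label cover* consists of a biregular bipartite graph with parts $U$ and $W$, finite alphabets $\mathcal A$ and $\mathcal B$, and a map $\pi_{uw}:\mathcal A\to\mathcal B$ for each edge $u\sim w$. An assignment $a_u\in\mathcal A$, $b_w\in\mathcal B$ satisfies the edge if $\pi_{uw}(a_u)=b_w$.

We use the following consequence of the PCP theorem and parallel repetition [18]; see [6, §2]. For every $\delta>0$, with alphabets and degrees depending only on $\delta$, it is NP-hard to distinguish *satisfiable* instances, where some assignment satisfies all edges, from *$\delta$-sound* ones, where none satisfies more than a fraction $\delta$.

Given an integer $k$, we replace $\mathcal A$ by $\mathcal A\times\{1,\dots,k\}$ and let the maps ignore the second coordinate. Soundness is unaffected. A satisfiable instance now has $k$ satisfying assignments, any two of which differ at every $u\in U$.

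Following [6], consider the *points* $(w,c)$, where $w\in W$ and $c$ is a function from $\mathcal B$ to the neighbors of $w$. For each *label* $\ell=(u,a)\in U\times\mathcal A$, define
$$F_\ell=\{(w,c)\mid w\sim u,\ c(\pi_{uw}(a))=u\}.$$
Let $N$ be the number of labels and $q$ the number of points. By biregularity, each $F_\ell$ has $m=q/|U|$ elements. For a satisfying assignment, the sets $F_{(u,a_u)}$ partition the points, since $(w,c)\in F_{(u,a_u)}$ exactly when $c(b_w)=u$. Let $K\ge0$ be the Gram matrix with entries $K_{\ell\ell'}=|F_\ell\cap F_{\ell'}|/m$.

**Lemma 7.** *Let the instance be $\delta$-sound and let $t\ge1$.*

*(i) If the sets $F_\ell$, $\ell\in\Lambda$, cover each point at most $t$ times, then $|\Lambda|\le\delta t^2|U|$.*

*(ii) If $f\in\mathbb R^N$ is nonnegative and $\sum_af_{(u,a)}\le t$ for all $u$, then, with $\mu=\sum_\ell f_\ell/|U|$,*
$$f'(K-I)f\ge(\mu^2-\delta t^2)|U|.$$

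*Proof.* (i) For $w\sim u$, the point $(w,c)$ with $c\equiv u$ lies in every $F_{(u,a)}$. So each $u$ has at most $t$ labels in $\Lambda$. Next, each list
$$\mathcal B_w=\{\pi_{uw}(a)\mid(u,a)\in\Lambda,\ u\sim w\}$$
has at most $t$ elements. Indeed, choose for each $b\in\mathcal B_w$ a label $(u_b,a_b)$ that produces it. A point $(w,c)$ with $c(b)=u_b$ for all such $b$ is covered at least $|\mathcal B_w|$ times.

Give each $u$ that occurs in $\Lambda$ one of its labels, and give each $w$ with a nonempty list a random element of $\mathcal B_w$. At least $|\Lambda|/t$ vertices $u$ occur, and each of their edges is satisfied with probability at least $1/t$. Hence $|\Lambda|/(t^2|U|)\le\delta$.

(ii) For a uniformly random point $(w,c)$, let $h$ be the sum of $f_\ell$ over the sets that contain it. Then $\mathcal Eh=\mu$ and $f'Kf=|U|\,\mathcal Eh^2$. Write $h=\sum_bh_b$, where $h_b$ is the sum of $f_{(u,a)}$ over labels with $u=c(b)$ and $\pi_{uw}(a)=b$. Given $w$, the $h_b$ are independent. With $\psi_{wb}=\mathcal E(h_b\mid w)$,
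$$\mathcal Eh^2=\mathcal E\Big(\sum_b\psi_{wb}\Big)^2+\mathcal E\sum_bh_b^2-\mathcal E\sum_b\psi_{wb}^2.$$
The first term is at least $\mu^2$. The second is at least $f'f/|U|$, because $f\ge0$.

For the third, note that $\sum_b\psi_{wb}\le t$. Independently assign $a$ to $u$ with probability at least $f_{(u,a)}/t$, and $b$ to $w$ with probability at least $\psi_{wb}/t$. The expected fraction of satisfied edges is at least $t^{-2}\mathcal E\sum_b\psi_{wb}^2$. Therefore $\mathcal E\sum_b\psi_{wb}^2\le\delta t^2$. $\square$

Satisfiable instances will be handled by the following observation. Suppose that $S_{ii}\ge1$ for all $i$, and that $\sigma_1,\dots,\sigma_k$ are disjoint index sets of size $r$ with $S_{\sigma_j}\le\lambda I$. Choose $j$ uniformly, and let $D$ have entries $1/\lambda$ on $\sigma_j$ and zero elsewhere. By (3.1) and Proposition 1,
$$\rho\ge\Big(1-\frac1k\Big)\frac r{\lambda^2}.\tag{6.1}$$
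In both reductions below, $\eta=1/k$ is a small constant.

### 6.2. Proof of Theorem 4(i)

Take $\delta=\eta^4$. Let $H_{\ell\ell'}=1$ if the two labels belong to the same $u$, and $H_{\ell\ell'}=0$ otherwise. Define
$$S=K+\eta\Big(I+H+\frac1{|U|}\mathbf 1\mathbf 1'\Big).$$
This matrix is rational and positive definite. All its entries are positive, and its diagonal entries lie in $[1,1+3\eta]$. Thus $\Sigma=S^{-1}$ is in Reiersøl's case, and it is computable in polynomial time.

If $\sigma$ is the set of labels of a satisfying assignment, then $K_\sigma=H_\sigma=I$, and so $S_\sigma\le(1+3\eta)I$. For a satisfiable instance, (6.1) gives
$$\rho\ge\frac{1-\eta}{(1+3\eta)^2}\,|U|.$$

Suppose that the instance is $\delta$-sound. Let $D$ be admissible and put $f_\ell=d_\ell^2\le d_\ell$. Since $S\ge\eta H$, (3.2) gives $\sum_ad_{(u,a)}\le1/\eta$ for each $u$. By Lemma 7(ii) with $t=1/\eta$, and by (4.2),
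$$(\mu^2-\eta^2)|U|\le f'(K-I)f\le f'(S-I)f\le\tfrac14\mu|U|.$$
Hence $\mu\le\frac14+\eta$, and Proposition 1 gives
$$\rho\le(1+3\eta)\Big(\frac14+\eta\Big)|U|.$$
The ratio of the two bounds tends to $4$ as $\eta\to0$. $\square$

### 6.3. Proof of Theorem 4(ii)

Take $\epsilon$ and $m_0$ from Lemma 6, and set $t=64/(\eta\epsilon^3)$ and $\delta=\eta/t^2$. Replace every point by the same polynomial number of copies, so that $m\ge m_0N^6$. This preserves the partitions, Lemma 7, and the relation $q=m|U|$. Draw random bases for the sets $F_\ell$, and let
$$V=[V_1\ \cdots\ V_N],\qquad S=V'V+\eta I.$$

For a satisfying assignment, the columns of the matrices $V_{(u,a_u)}$ together form an orthonormal basis of $\mathbb R^q$. For a satisfiable instance, (6.1) therefore gives
$$\rho\ge\frac{1-\eta}{(1+\eta)^2}\,q.\tag{6.2}$$

For sound instances we need one more property of the bases: in each nonzero row of each $V_\ell$, any $\epsilon m$ or more entries have squares summing to at least $\epsilon^3/64$. Such a row is distributed as $g/|g|$, with $g$ standard Gaussian in $\mathbb R^m$, and $\mathcal P(|g_i|\le\epsilon/4)\le\epsilon/5$. Except with probability exponentially small in $m$, we have $|g|^2\le2m$, and at most $\epsilon m/2$ entries satisfy $|g_i|\le\epsilon/4$. This implies the property for that row. After increasing $m_0$, it holds for all $Nm$ rows, together with the conclusion of Lemma 6, with probability at least $0.98$.

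Assume this event, let the instance be $\delta$-sound, and let $D=\operatorname{diag}(X_1,\dots,X_N)$ be admissible. By (3.2), $\sum_\ell V_\ell X_\ell V_\ell'\le I$, so that $d_i\le1$ and $\sum_id_i\le q$. We split $\sum_id_i^2$ into three parts.

First, the entries smaller than $\eta$ contribute at most $\eta q$. Set these to zero.

Second, let $\Lambda$ be the set of labels for which $X_\ell$ still has more than $\epsilon m$ nonzero entries. For $\ell\in\Lambda$ and $j\in F_\ell$,
$$[V_\ell X_\ell V_\ell']_{jj}\ge\eta\epsilon^3/64=1/t.$$
The sets indexed by $\Lambda$ therefore cover each point at most $t$ times. By Lemma 7(i), these labels contribute at most $m|\Lambda|\le\eta q$.

Third, by Lemma 6, the remaining labels contribute at most $(\frac1{16}+\eta)q$. Altogether,
$$\rho\le(1+\eta)\Big(\frac1{16}+3\eta\Big)q.\tag{6.3}$$
The ratio of the bounds in (6.2) and (6.3) tends to $16$ as $\eta\to0$.

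It remains to make the data rational. By orthogonalizing Gaussian samples of polynomial precision, we obtain in polynomial time a rational symmetric $\tilde S$ which, with probability at least $0.99$, satisfies $\|\tilde S-S\|\le\eta^2$ for an $S$ distributed as above. Since $S\ge\eta I$,
$$(1-\eta)S\le\tilde S\le(1+\eta)S.$$
By (3.1), the admissible set of $\tilde S^{-1}$ lies between $\mathcal D/(1+\eta)$ and $\mathcal D/(1-\eta)$. The two squared norms agree within factors $1\pm\eta$. By Proposition 1, $\rho$ changes by a factor $1+O(\eta)$.

For small $\eta$, an approximation of $\rho(\tilde S^{-1})$ within $\alpha<16$ thus distinguishes satisfiable from $\delta$-sound instances with probability at least $0.97$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

## 7. Conclusions

The min-max error of [17] measures the ambiguity of the Frisch decomposition from both sides, with constants that do not depend on the number of variables. The same holds for the total noise variance found by minimum trace factor analysis. The factors $16$ in general and $4$ in Reiersøl's case are exact, both for the ratio $J/\rho$ and, under the stated complexity assumptions, for polynomial-time approximation of $\rho$.

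Theorem 4 concerns the value of the regret. An estimator with moderate regret is easy to find: by the triangle inequality, $\mathbf x-CS\mathbf x$ has worst-case regret at most $4\rho$ for every admissible $C$. We do not know the best such factor attainable in polynomial time. We have also allowed signal covariances of every rank, and the regret over decompositions of minimum rank alone remains to be studied.

## References

[1] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[2] K. Berman, H. Halpern, V. Kaftal, and G. Weiss, *Matrix norm inequalities and the relative Dixmier property*, Integral Equations Operator Theory, 11 (1988), pp. 28–48.

[3] J. Bourgain and L. Tzafriri, *Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis*, Israel J. Math., 57 (1987), pp. 137–224.

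[4] M. B. Cohen, C. Musco, and J. Pachocki, *Online row sampling*, arXiv:1604.05448 (2016).

[5] Y. C. Eldar and N. Merhav, *A competitive minimax approach to robust estimation of random parameters*, IEEE Trans. Signal Process., 52 (2004), pp. 1931–1946.

[6] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM, 45 (1998), pp. 634–652. For the earlier reduction on which it builds, see [11].

[7] R. Frisch, *Statistical Confluence Analysis by Means of Complete Regression Systems*, Universitetets Økonomiske Institutt, Oslo, 1934.

[8] A. Juditsky and A. Nemirovski, *Near-optimality of linear recovery from indirect observations*, Math. Stat. Learn., 1 (2018), pp. 171–225; arXiv:1704.00835.

[9] R. E. Kalman, *System identification from noisy data*, in Dynamical Systems II, Academic Press, New York, 1982, pp. 135–164.

[10] Y. T. Lee and H. Sun, *Constructing linear-sized spectral sparsification in almost-linear time*, in Proc. 56th IEEE FOCS, 2015, pp. 250–269.

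[11] C. Lund and M. Yannakakis, *On the hardness of approximating minimization problems*, J. ACM, 41 (1994), pp. 960–981.

[12] V. A. Marchenko and L. A. Pastur, *Distribution of eigenvalues for some sets of random matrices*, Math. USSR-Sb., 1 (1967), pp. 457–483.

[13] A. W. Marcus, D. A. Spielman, and N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math., 182 (2015), pp. 327–350.

[14] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[15] A. Naor and P. Youssef, *Restricted invertibility revisited*, in A Journey Through Discrete Mathematics, Springer, 2017, pp. 657–691.

[16] A. Nemirovski, C. Roos, and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program., 86 (1999), pp. 463–473.

[17] L. Ning, T. T. Georgiou, A. Tannenbaum, and S. P. Boyd, *Linear models based on noisy data and the Frisch scheme*, SIAM Rev., 57 (2015), pp. 167–197. Section numbers refer to arXiv:1304.3877.

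[18] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[19] O. Reiersøl, *Confluence analysis by means of lag moments and other methods of confluence analysis*, Econometrica, 9 (1941), pp. 1–24. See also [9].

[20] D. A. Spielman and N. Srivastava, *An elementary proof of the restricted invertibility theorem*, Israel J. Math., 190 (2012), pp. 83–91.

[21] D. A. Spielman and P. Zhang, *Hardness results for Weaver's discrepancy problem*, in Proc. APPROX/RANDOM, 2022.

[22] L. Tunçel, S. A. Vavasis, and J. Xu, *Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices*, arXiv:2209.05678 (2022).

[23] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.
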